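# Approximate inverses in two-level block factorizations: sharp eigenvalue bounds and a capacity criterion for stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-level block factorization preconditioners for symmetric positive definite matrices, in which both the leading block and the Schur complement are approximated. Notay bounded their extreme eigenvalues under two restrictions on the approximate inverse of the leading block. We remove both restrictions and bound every eigenvalue from above and from below. The bounds are best possible in terms of their data and contain Notay's theorem as a special case. For diagonally dominant M-matrices, we then replace his sufficient row-sum criterion by a necessary and sufficient one. If the approximate inverse comes from a standard, relaxed or modified incomplete factorization, or from a weak regular splitting, the condition number is of exact order $(1+\chi)^2$, where $\chi$ compares the error made on the constant vector with the capacity of sets of nodes. The constants depend only on the spectral bounds for the two approximated blocks. The same holds for a class of explicit and polynomial inverses when the leading block is well conditioned in the maximum norm. For the five point Laplacian, we deduce the exact order of the condition number for relaxed factorizations without fill-in, in any ordering.

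**keywords:** iterative methods for linear systems, preconditioning, approximate inverses, M-matrices, capacity.

**AMS classification:** 65F08, 65F10, 65N55.

## 1 Introduction

Let

$$A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad S_A=A_{22}-A_{21}A_{11}^{-1}A_{12},$$

where $A$ is symmetric positive definite (SPD) and the blocks correspond to $n_1$ fine and $n_2$ coarse unknowns. Many algebraic multilevel methods are built on the two-level preconditioner

$$B=\begin{pmatrix}P&\\A_{21}&S\end{pmatrix}\begin{pmatrix}I&P^{-1}A_{12}\\&I\end{pmatrix},\tag{1.1}$$

in which the SPD matrices $P$ and $S$ replace $A_{11}$ and $S_A$. Their quality is described by positive numbers such that

$$\beta A_{11}\preceq P\preceq\delta A_{11},\qquad \eta S_A\preceq S\preceq\zeta S_A .\tag{1.2}$$

Throughout, $\preceq$ compares quadratic forms, whereas $\le$ and $|\cdot|$ are meant entrywise.

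Notay [13] showed that (1.2) does not control the condition number $\kappa=\kappa(B^{-1}A)$: on a grid of mesh size $h$, it can grow at least like $h^{-4}$ although $P$ approximates $A_{11}$ very well. His main result [13, Theorem 3.1] assumes $\beta<1$, $\eta\le1\le\zeta$ and

$$P\preceq A_{11},\qquad A_{21}(P^{-1}-A_{11}^{-1})A_{12}\preceq(1-\xi)S_A\tag{1.3}$$

for some $\xi<1$. It concludes that $\gamma A\preceq B\preceq\alpha A$, where $\gamma$ is the smallest root for $s=\eta$, and $\alpha$ the largest root for $s=\zeta$, of

$$t^2-(s+1-\xi+\beta\xi)\,t+\beta s .\tag{1.4}$$

For M-matrices, he verified (1.3) for several approximations that satisfy the row-sum criterion $Pe=A_{11}e$, where $e=(1,\dots,1)^T$. Multilevel methods based on such approximations are developed in [14].

Later analyses dispense with (1.3). They involve, explicitly or not, the matrix

$$E=(P^{-1}-A_{11}^{-1})A_{12}$$

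and its norm $\sigma=\|A_{11}^{1/2}ES_A^{-1/2}\|_2$. Estimating the diagonal and triangular factors of $B$ separately, in the manner of Axelsson, Blaheta and Neytcheva [2] and Axelsson and Karátson [3], gives

$$c_\sigma^{-1}\min(\beta,\eta)\,A\preceq B\preceq c_\sigma\max(\delta,\zeta)\,A,\qquad c_\sigma=1+\tfrac{\sigma^2}{2}+\sqrt{\sigma^2+\tfrac{\sigma^4}{4}} .\tag{1.5}$$

Moreover, $\sigma/\sqrt{1+\sigma^2}$ is the CBS constant of the generalized hierarchical basis in which $B$ is block diagonal. That $\sigma$ has to remain bounded is therefore known in substance; see [1, 5, 16] and the discussion of necessary conditions in [15]. Identities and two-sided convergence estimates for the related hierarchical basis iteration are given in [7, 17]. These results express stability through a maximum over all coarse vectors. They do not tell how large a violation of the row-sum criterion is acceptable, or where it may occur.

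We improve on this in two steps. First, for any SPD matrices $P$ and $S$, we enclose every eigenvalue of $A^{-1}B$ (Theorem 3.1). The bounds contain a free weight function. One weight gives Notay's theorem, another sharpens (1.5), and a third determines $\kappa$ within the factor $\delta\zeta/(\beta\eta)$. For each individual pair $(A,P)$, affine weights give the exact worst case of the extreme eigenvalues over all $S$ satisfying (1.2).

Second, for diagonally dominant M-matrices, we show that stability is decided by the single vector $z=e-P^{-1}A_{11}e$. From $z$ we form nonnegative masses $\mu_i$ on the fine nodes and prove that

$$\kappa\asymp(1+\chi)^2,\qquad \chi=\max_K\frac{\sum_{i\in K}\mu_i}{\operatorname{cap}K},\tag{1.6}$$

where $K$ runs over the nonempty sets of fine nodes (Theorem 4.1). The symbol $\asymp$ means that the ratio of the two sides lies between two positive constants. For incomplete factorizations and weak regular splittings, these constants depend only on $\beta,\delta,\eta,\zeta$, with no assumption on the mesh, the sparsity or the coefficients. A third class of approximate inverses is covered under a conditioning assumption on $A_{11}$. The row-sum criterion is the case $z=0$, for which $\chi=0$. All our results concern two-level methods.

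Section 2 reduces the problem to a normal form, and the eigenvalue bounds are proved in Section 3. Section 4 establishes (1.6), which is applied in Section 5 to the model example of [13].

## 2 A normal form

Write $\|v\|_Q^2=v^TQv$. For $v=(v_1,v_2)$ and $x=v_1+A_{11}^{-1}A_{12}v_2$, one has

$$v^TAv=\|x\|_{A_{11}}^2+\|v_2\|_{S_A}^2,\qquad v^TBv=\|x+Ev_2\|_P^2+\|v_2\|_S^2 .\tag{2.1}$$

Let $X=A_{11}^{-1/2}PA_{11}^{-1/2}$, $Y=S_A^{-1/2}SS_A^{-1/2}$ and

$$F=X^{1/2}A_{11}^{1/2}ES_A^{-1/2}=(I-X)X^{-1/2}A_{11}^{-1/2}A_{12}S_A^{-1/2}.\tag{2.2}$$

The spectra of $X$ and $Y$ lie in $[\beta,\delta]$ and $[\eta,\zeta]$, respectively. By (2.1), $A^{-1}B$ is similar to

$$M=\begin{pmatrix}X&X^{1/2}F\\F^TX^{1/2}&Y+F^TF\end{pmatrix}.$$

If $t$ is not an eigenvalue of $X$, the inertia of $M-tI$ is the sum of the inertia of $X-tI$ and that of the Schur complement

$$Z(t)=Y-tI+tF^T(tI-X)^{-1}F .\tag{2.3}$$

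When the blocks are scalars, $X=p$, $Y=s$ and $F^2=g$, the eigenvalues of $M$ are the roots $t_\pm=t_\pm(p,s,g)$ of $(t-p)(t-s)-gt$, that is,

$$t_\pm(p,s,g)=\tfrac12\Big(p+s+g\pm\sqrt{(p+s+g)^2-4ps}\Big).$$

They satisfy

$$0<t_-\le\min(p,s)\le\max(p,s)\le t_+,\qquad t_-t_+=ps,\qquad s+g\le t_+\le p+s+g .\tag{2.4}$$

As $g$ grows, $t_+$ increases and $t_-$ decreases. Both roots are nondecreasing in $p$, since they are also the eigenvalues of $\begin{pmatrix}p+g&\sqrt{gs}\\ \sqrt{gs}&s\end{pmatrix}$. Finally, the sign of the scalar version of (2.3) can be read from

$$s-t+\frac{tg}{t-p}=\frac{(t-t_-)(t-t_+)}{p-t}.\tag{2.5}$$

## 3 Eigenvalue bounds

A *weight* is a continuous function $\rho\ge0$ on $[\beta,\delta]$ such that the range of $F$ is contained in that of $\rho(X)$. By (2.2), this inclusion is automatic if $\rho(p)>0$ for $p\ne1$.

Given a weight, let $\varphi(p)=(1-p)^2/(p\,\rho(p))$, with $\varphi(p)=0$ where $\rho(p)=0$. We denote by $\theta_1\ge\dots\ge\theta_{n_2}\ge0$ the eigenvalues of

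$$S_A^{-1}A_{21}\,\varphi(A_{11}^{-1}P)\,A_{11}^{-1}A_{12}.\tag{3.1}$$

Equivalently, they are the eigenvalues of $F^T\rho(X)^\dagger F$, where $\dagger$ denotes the pseudoinverse. For the weights $\rho(p)=1$, $\rho(p)=p$ and (when $\delta=1$) $\rho(p)=1-p$, the matrix (3.1) is, respectively,

$$S_A^{-1}E^TPE,\qquad S_A^{-1}E^TA_{11}E,\qquad S_A^{-1}A_{21}(P^{-1}-A_{11}^{-1})A_{12}.$$

**Theorem 3.1** *Let $A$, $P$, $S$ be SPD matrices satisfying (1.2), let $B$ be given by (1.1), and let $\rho$ be any weight. Denote by $\lambda_k^+$ the $k$-th largest and by $\lambda_k^-$ the $k$-th smallest eigenvalue of $A^{-1}B$. Then, for $1\le k\le n_0=\min(n_1,n_2)$,*

$$\min_{\beta\le p\le\delta}t_+\big(p,\eta,\rho(p)\theta_k\big)\le\lambda_k^+\le\max_{\beta\le p\le\delta}t_+\big(p,\zeta,\rho(p)\theta_k\big),\tag{3.2}$$

$$\min_{\beta\le p\le\delta}t_-\big(p,\eta,\rho(p)\theta_k\big)\le\lambda_k^-\le\max_{\beta\le p\le\delta}t_-\big(p,\zeta,\rho(p)\theta_k\big).\tag{3.3}$$

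*The remaining eigenvalues lie in $[\beta,\delta]$ if $n_1>n_2$, and in $[\eta,\zeta]$ if $n_2>n_1$.*

**Proof** As in [13], we work with the Schur complement of a shifted matrix, but we count its eigenvalues of each sign. Let $G=(\rho(X)^\dagger)^{1/2}F$. Then $F=\rho(X)^{1/2}G$, the $\theta_j$ are the eigenvalues of $G^TG$, and for a unit vector $y$,

$$y^TZ(t)y=y^TYy-t+t\,(Gy)^T\rho(X)(tI-X)^{-1}Gy .$$

In an orthonormal eigenbasis of $G^TG$, let $V$ be spanned by the vectors of index $1,\dots,k$, and $V'$ by those of index $k,\dots,n_2$. Below, $t>0$ is not an eigenvalue of $X$, and extrema in $p$ are taken over the eigenvalues of $X$. Each strict inequality on $y^TZ(t)y$ follows from (2.4) and (2.5).

*Upper bound in (3.2).* Let $t$ exceed this bound. Then $X-tI$ is negative definite and, for unit $y\in V'$,

$$y^TZ(t)y\le\zeta-t+t\theta_k\max_p\frac{\rho(p)}{t-p}<0 .$$

Hence $M-tI$ has at least $n_1+n_2-k+1$ negative eigenvalues, and $\lambda_k^+<t$.

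*Lower bound in (3.3).* Let $t$ be smaller than this bound. Then $X-tI$ is positive definite and, for unit $y\in V'$,

$$y^TZ(t)y\ge\eta-t-t\theta_k\max_p\frac{\rho(p)}{p-t}>0 .$$

Hence $\lambda_k^->t$.

*Lower bound in (3.2).* Let $t$ be smaller than this bound, and let $j$ be the number of eigenvalues of $X$ above $t$. If $j\ge k$, then $\lambda_k^+>t$. Otherwise, consider the vectors $y\in V$ such that $Gy$ is orthogonal to the corresponding $j$ eigenvectors. They form a space of dimension at least $k-j$, and its unit vectors satisfy

$$y^TZ(t)y\ge\eta-t+t\theta_k\min_{p<t}\frac{\rho(p)}{t-p}>0 .$$

Thus $M-tI$ has at least $j+(k-j)$ positive eigenvalues, and again $\lambda_k^+>t$.

*Upper bound in (3.3).* Let $t$ exceed this bound, and let $j$ now count the eigenvalues of $X$ below $t$. If $j<k$, the same construction gives a space of dimension at least $k-j$ whose unit vectors satisfy

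$$y^TZ(t)y\le\zeta-t-t\theta_k\min_{p>t}\frac{\rho(p)}{p-t}<0 .$$

In either case $M-tI$ has at least $k$ negative eigenvalues, and $\lambda_k^-<t$.

Letting $t$ tend to the respective bounds proves (3.2) and (3.3). The last statement follows from Cauchy's interlacing theorem, because $X$ is a diagonal block of $M$ and $Y^{-1}$ is a diagonal block of $M^{-1}$. ∎

The bounds are optimal in two senses.

**Theorem 3.2** *(i) Prescribe $n_1,n_2$, positive numbers $\beta<\delta$ and $\eta\le\zeta$, a continuous $\rho\ge0$ that is positive for $p\neq1$, and $\theta_1\ge\dots\ge\theta_{n_0}\ge0$. Each bound in (3.2), (3.3) is the exact infimum or supremum over all $A,P,S$ with these data.*

*(ii) Fix $A$ and $P$, and let $\beta,\delta$ be the extreme eigenvalues of $A_{11}^{-1}P$. There is an affine weight for which the upper bound on $\lambda_1^+$ is attained with $S=\zeta S_A$, and one for which the lower bound on $\lambda_1^-$ is attained with $S=\eta S_A$.*

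**Proof** (i) Let $p\in[\beta,\delta]\setminus\{1\}$ and $s\in\{\eta,\zeta\}$. Take $A_{11}=I$, $P=pI$, $S=sI$ and $A_{22}=I+A_{21}A_{12}$, where $A_{12}$ is rectangular diagonal with entries $(\theta_j/\varphi(p))^{1/2}$. Then $M$ splits into blocks of order two with eigenvalues $t_\pm(p,s,\rho(p)\theta_j)$, and blocks of order one equal to $p$ or $s$. By (2.4) and monotonicity in $g$, one has $\lambda_k^\pm=t_\pm(p,s,\rho(p)\theta_k)$. The value $p=1$ is reached in the limit.

(ii) Let $Y=\zeta I$ and $\lambda=\lambda_1^+$, so that $\lambda\ge\max(\delta,\zeta)$. For $t>\lambda$, $Z(t)$ is negative definite, whence

$$F^T(tI-X)^{-1}F\preceq(1-\zeta/t)I .$$

Letting $t\downarrow\lambda$ shows that $\rho(p)=\lambda-p$ is a weight and that $\theta_1\le1-\zeta/\lambda$. Therefore $(\lambda-p)(\lambda-\zeta)-\rho(p)\theta_1\lambda\ge0$, which gives $t_+(p,\zeta,\rho(p)\theta_1)\le\lambda$ for all $p\in[\beta,\delta]$.

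For $Y=\eta I$ and $\lambda=\lambda_1^-\le\min(\beta,\eta)$, the matrix $Z(t)$ is positive definite for $t<\lambda$. Letting $t\uparrow\lambda$ shows that $\rho(p)=p-\lambda$ is a weight with $\theta_1\le\eta/\lambda-1$. It follows in the same way that $t_-(p,\eta,\rho(p)\theta_1)\ge\lambda$. ∎

With $\rho=1$, the extrema in Theorem 3.1 are reached at the endpoints, and (2.4) gives the following.

**Corollary 3.3** *Under the assumptions of Theorem 3.1, let $\theta_k$ be the eigenvalues of $S_A^{-1}E^TPE$. Then, for $k\le n_0$,*

$$\eta+\theta_k\le\lambda_k^+\le\delta+\zeta+\theta_k,\qquad\frac{\zeta+\theta_k}{\delta\zeta}\le\frac1{\lambda_k^-}\le\frac{\beta+\eta+\theta_k}{\beta\eta}.\tag{3.4}$$

*Moreover, with $\Pi=t_+(\beta,\eta,\theta_1)\,t_+(\delta,\zeta,\theta_1)$,*

$$\frac{\Pi}{\delta\zeta}\le\kappa\le\frac{\Pi}{\beta\eta}.$$

To recover Notay's theorem, take $\delta=1$ and $\rho(p)=1-p$. The second condition in (1.3) then says that $\theta_1\le1-\xi$. The expression $(t-p)(t-s)-(1-p)(1-\xi)t$ is affine in $p$ and equals (1.4) at $p=\beta$. For $(t,s)=(\alpha,\zeta)$ and for $(t,s)=(\gamma,\eta)$, it vanishes at $p=\beta$ and is nonnegative at $p=1$, hence on $[\beta,1]$. Since $\alpha\ge\zeta\ge1$ and $\gamma\le\min(\beta,\eta)$, Theorem 3.1 yields $\gamma\le\lambda_1^-$ and $\lambda_1^+\le\alpha$.

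The degenerate cases allowed in [13] are also covered. If $S_A$ is singular, (1.2) and (1.3) force $S$ and $E$ to vanish on its kernel, so one may restrict $v_2$ in (2.1) to its range. The case $\eta=0$ follows by a limit.

By Theorem 3.2(i), $\gamma$ and $\alpha$ cannot be improved in terms of $\beta,\eta,\zeta,\xi$ alone. They may nevertheless be far from the truth. For $A_{11}=I$, $P=\operatorname{diag}(\frac12,1-\varepsilon)$, $A_{12}=(0,\varepsilon^{-1})^T$ and $S=S_A=1$, one finds $\alpha/\gamma\ge\frac12\varepsilon^{-2}$, whereas $\theta_1=(1-\varepsilon)^{-1}$ in Corollary 3.3, so that $\kappa$ stays bounded as $\varepsilon\to0$.

Finally, $\rho(p)=p$ gives $\theta_1=\sigma^2$. The numbers $t_\pm(p,s,p\sigma^2)$ are the eigenvalues of the form $p(x+\sigma y)^2+sy^2$, and for $\sigma>0$ they increase strictly with $p$ and $s$. One obtains (1.5) by replacing both parameters by $\max(\delta,\zeta)$ or by $\min(\beta,\eta)$. For $\sigma>0$, our upper bound is therefore strictly better unless $\delta=\zeta$, and our lower bound unless $\beta=\eta$.

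## 4 Approximate inverses without a row-sum criterion

In this section, $A$ is an SPD matrix with nonpositive offdiagonal entries and $Ae\ge0$. Any SPD M-matrix takes this form after symmetric scaling by a positive vector $x$ such that $Ax\ge0$. The *capacity* of a set $K$ of nodes is

$$\operatorname{cap}K=\min\{u^TAu:\ u_i=1\text{ for } i\in K\}.$$

We put

$$D=\operatorname{diag}(A_{11}),\qquad T=I-P^{-1}A_{11},\qquad z=Te .$$

**Theorem 4.1** *Let $A$ be as above and let the SPD matrices $P$, $S$ satisfy (1.2). Assume one of the following, and define $Q$, $C_1$, $C_2$ accordingly.*

*(a) $P^{-1}\ge0$, the offdiagonal entries of $P-A_{11}$ are nonnegative, and $Pe\ge A_{11}e$. Here $Q=P$, $C_1=2$, $C_2=\sqrt\delta$.*

*(b) $P^{-1}\ge0$ and $T\ge0$. Here $Q=A_{11}$, $C_1=2+\sqrt2$, $C_2=1$.*

*(c) $|A_{11}^{-1}-P^{-1}|\le mA_{11}^{-1}$ and $\|A_{11}^{-1}D\|_\infty\le\tau$. Here $Q=D$, $C_1=m\sqrt{2\tau}$, $C_2=m\sqrt\tau$.*

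*Then the numbers $\mu_i=z_i(Qz)_i$ are nonnegative. Let $\chi$ be defined by (1.6). Let $\nu_k$ and $\sigma_k^2$ (with $\sigma_k\ge0$) be the $k$-th largest eigenvalues of $A^{-1}\operatorname{diag}(\mu,0)$ and $S_A^{-1}E^TQE$, respectively. For $k\le n_0$,*

$$\sqrt{\nu_k}-C_1-C_2\le\sigma_k\le\sqrt{\nu_k}+C_1,\qquad\chi\le\nu_1\le4\chi .\tag{4.1}$$

*Consequently,*

$$\lambda_k^+\asymp\frac1{\lambda_k^-}\asymp1+\nu_k,\qquad\kappa\asymp(1+\chi)^2,\tag{4.2}$$

*with constants that depend only on $\beta,\delta,\eta,\zeta$ and, in case (c), on $m$ and $\tau$.*

Spectral bounds between $B$ and $A$ are inherited by their leading blocks and by their Schur complements. Hence, for a family of problems in class (a) or (b), **$B$ is uniformly spectrally equivalent to $A$ if and only if (1.2) holds uniformly and $\chi$ is bounded.**

The criterion is easy to test. Computing $\mu$ takes one application of $P^{-1}$, and in case (a) $Qz=(P-A_{11})e$ is just the row-sum defect. Each set $K$ gives a lower bound on $\chi$. Since $A^{-1}\ge0$, the largest entry of $A^{-1}\binom{\mu}{0}$ gives an upper bound.

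The inequality $\chi\le\nu_1\le4\chi$ is Maz'ya's [10]; see [9] for graphs. Testing an operator on the constant function is the idea of the $T(1)$ theorem [6], and multipliers of energy spaces are classically described by capacities [11]. Our task is to compare $T$ with multiplication by $z$, with constants that do not depend on the graph of $A$.

We first fix some notation. Add a node $0$, at which all vectors vanish, and put $c_{ij}=-a_{ij}$ for $i\ne j$ and $c_{i0}=(Ae)_i$. In the sums of this section, $i,j$ run over the fine nodes, and $k,l$ over the coarse nodes together with $0$. Let

$$d=A_{11}e,\qquad L(v)=\sum_{i<j}c_{ij}(v_i-v_j)^2 .$$

Then $d_i=\sum_kc_{ik}\ge0$. Writing $u_F$ and $u_C$ for the fine and coarse parts of $u$, one has

$$L(u_F)+\sum_{i,k}c_{ik}(u_i-u_k)^2\le\|u\|_A^2 .\tag{4.3}$$

Call $u$ *harmonic* if $A_{11}u_F=b$, where $b=-A_{12}u_C$, that is, $b_i=\sum_kc_{ik}u_k$. For such vectors,

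$$\|u\|_A=\|u_C\|_{S_A},\qquad Eu_C=Tu_F=u_F-P^{-1}b .\tag{4.4}$$

Let $W=(c_{ik})$ and $H=A_{11}^{-1}W$. This matrix is nonnegative with unit row-sums, and $u_i=\sum_kH_{ik}u_k$ for harmonic $u$.

With $\|u\|_\mu^2=\sum_i\mu_iu_i^2$, we shall prove in each of the three cases that

$$\big|\,\|Tu_F\|_Q-\|u\|_\mu\big|\le C_1\|u\|_A\quad\text{for harmonic }u,\tag{4.5}$$

$$\|w\|_\mu\le C_2\|w\|_{A_{11}}\quad\text{for }w\in\mathbb R^{n_1}.\tag{4.6}$$

We denote the entrywise product by $\circ$. We use the standard ground state identity, which holds for every symmetric $Q$ and is checked by expanding the last sum:

$$(x\circ v)^TQ(x\circ v')=\sum_ix_i(Qx)_iv_iv'_i-\sum_{i<j}q_{ij}x_ix_j(v_i-v_j)(v'_i-v'_j).\tag{4.7}$$

**Lemma 4.2** *Let $Q$ be SPD with $Q^{-1}\ge0$ and $q_{ij}\ge-c_{ij}$ for $i\ne j$. Let $0\le x\le e$ and $g=Qx\ge0$. Then, for all $v$,*

$$\sum_ig_ix_iv_i^2\le\|x\circ v\|_Q^2\le\sum_ig_ix_iv_i^2+L(v),\qquad\sum_ig_iv_i^2\le\|v\|_Q^2 .$$

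**Proof** The upper bound on $\|x\circ v\|_Q^2$ follows from (4.7). If $g_i>0$, then $x_i\ge(Q^{-1})_{ii}g_i>0$. Given $w$, put $y_i=w_i/x_i$ for these indices and $y_i=0$ otherwise, and let

$$s=\sum_ig_ix_iy_i^2=(g\circ y)^Tw .$$

Applying (4.7) to $Q^{-1}$ and $g$ gives $\|g\circ y\|_{Q^{-1}}^2\le s$. By the Cauchy–Schwarz inequality, $s\le\sqrt s\,\|w\|_Q$, that is,

$$\sum_{g_i>0}\frac{g_i}{x_i}w_i^2\le\|w\|_Q^2 .$$

The choices $w=x\circ v$ and $w=v$ give the two remaining inequalities. ∎

In cases (a) and (b) we shall see that $0\le z\le e$ and $Qz\ge0$. Then $\mu\ge0$, and the lemma with $x=z$ gives (4.6) together with

$$\|u\|_\mu\le\|z\circ u_F\|_Q\le\|u\|_\mu+\|u\|_A .$$

In these two cases, (4.5) therefore follows from

$$\|Tu_F-z\circ u_F\|_Q\le(C_1-1)\|u\|_A\quad\text{for harmonic }u.\tag{4.8}$$

### 4.1 Incomplete factorizations

Class (a) contains the symmetric pointwise ILU factorizations of $A_{11}$, for any ordering and fill pattern [12]. It also contains their relaxed and modified versions [1, 4], as long as the pivots are positive.

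Let $y=e-z=P^{-1}d\ge0$. Since $Pz=(P-A_{11})e\ge0$, we also have $z\ge0$. By (4.4), $Tu_F-z\circ u_F=y\circ u_F-P^{-1}b$, so that

$$\|Tu_F-z\circ u_F\|_P^2=\|y\circ u_F\|_P^2-2\sum_{i,k}y_ic_{ik}u_iu_k+b^TP^{-1}b .$$

Lemma 4.2 with $x=y$ and $g=d$ bounds the first term by $\sum_{i,k}y_ic_{ik}u_i^2+L(u_F)$. Since $P^{-1}$ is symmetric and nonnegative, the inequality $2u_ku_l\le u_k^2+u_l^2$ gives

$$b^TP^{-1}b=\sum_{i,j,k,l}(P^{-1})_{ij}c_{ik}c_{jl}u_ku_l\le\sum_{i,k}y_ic_{ik}u_k^2 .$$

Adding these estimates and using $y\le e$ and (4.3), we obtain

$$\|Tu_F-z\circ u_F\|_P^2\le L(u_F)+\sum_{i,k}y_ic_{ik}(u_i-u_k)^2\le\|u\|_A^2 .$$

This is (4.8).

### 4.2 Weak regular splittings

The conditions in (b) are preserved when iterations are composed, since then $T=T_2T_1$ and $P^{-1}=P_2^{-1}+T_2P_1^{-1}$. The class therefore contains every sequence of Jacobi, Gauss–Seidel or ILU steps, of any length, that defines an SPD matrix $P$.

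Here $z=Te\ge0$ and $e-z=P^{-1}d\ge0$. From $A_{11}T=T^TA_{11}$ we get $g=A_{11}z=T^Td\ge0$.

Let $u$ be harmonic and $w=Tu_F-z\circ u_F$. We write $\|w\|_{A_{11}}^2=J_1-J_2$, where

$$J_1=w^TA_{11}Tu_F-\sum_jg_jw_ju_j,\qquad J_2=w^TA_{11}(z\circ u_F)-\sum_jg_jw_ju_j .$$

Since $w^TA_{11}Tu_F=(Tw)^Tb$ and $g_j=\sum_{i,k}c_{ik}T_{ij}$,

$$J_1=\sum_{i,j,k}c_{ik}T_{ij}w_j(u_k-u_j),$$

and therefore

$$J_1^2\le\Big(\sum_jg_jw_j^2\Big)\Big(\sum_{i,j,k}c_{ik}T_{ij}(u_k-u_j)^2\Big).$$

The first factor is at most $\|w\|_{A_{11}}^2$ by Lemma 4.2. For the second, convexity gives $(u_k-u_j)^2\le\sum_lH_{jl}(u_k-u_l)^2$, and moreover $TH=H-P^{-1}W\le H$. As $W^TH$ is symmetric, the second factor is at most

$$\sum_{i,k,l}c_{ik}H_{il}(u_k-u_l)^2=2\Big(\sum_{i,k}c_{ik}u_k^2-b^Tu_F\Big).$$

The left side of (4.3) equals $u_F^TA_{11}u_F-2b^Tu_F+\sum_{i,k}c_{ik}u_k^2$, which for harmonic $u$ is the expression in parentheses. Hence $|J_1|\le\sqrt2\,\|w\|_{A_{11}}\|u\|_A$.

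If $z_i=0$, row $i$ of the nonnegative matrix $T$ vanishes, and so does $w_i$. We may thus write $w=z\circ v$, and (4.7) gives

$$J_2=\sum_{i<j}c_{ij}z_iz_j(v_i-v_j)(u_i-u_j),\qquad\sum_{i<j}c_{ij}z_iz_j(v_i-v_j)^2\le\|w\|_{A_{11}}^2 .$$

It follows that $|J_2|\le\|w\|_{A_{11}}L(u_F)^{1/2}$. Altogether $\|w\|_{A_{11}}\le(1+\sqrt2)\|u\|_A$, which is (4.8).

### 4.3 Explicit inverses and polynomial acceleration

If the offdiagonal entries of $P^{-1}$ lie between $0$ and those of $A_{11}^{-1}$, the first condition in (c) holds with $m=\max(1,\beta^{-1})$, whether or not the diagonal is compensated. Further, every $P_j$ in class (b) satisfies $0\le P_j^{-1}\le A_{11}^{-1}$. A polynomial acceleration $P^{-1}=\sum_j\alpha_jP_j^{-1}$ of such iterations is therefore covered with $m=1+\sum_j|\alpha_j|$.

In case (c), $\mu_i=a_{ii}z_i^2\ge0$. From $z=(A_{11}^{-1}-P^{-1})d$ we get $|z|\le me$. Since $D\preceq\tau A_{11}$, (4.6) follows.

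Let $u$ be harmonic and put

$$V_i=\sum_kH_{ik}(u_k-u_i)^2=\sum_kH_{ik}u_k^2-u_i^2 .$$

Then

$$|(Tu_F-z\circ u_F)_i|=\Big|\sum_{j,k}(A_{11}^{-1}-P^{-1})_{ij}c_{jk}(u_k-u_i)\Big|\le m\sum_kH_{ik}|u_k-u_i|\le m\sqrt{V_i}.$$

Let $r$ run over all nodes other than $i$, including $0$. Since $\sum_rc_{ir}(u_r-u_i)=0$,

$$(A_{11}V)_i=\sum_rc_{ir}(u_r^2-u_i^2)=\sum_rc_{ir}(u_r-u_i)^2 .$$

These numbers are nonnegative and their sum is at most $2\|u\|_A^2$. Therefore

$$\|Tu_F-z\circ u_F\|_D^2\le m^2\sum_ia_{ii}V_i=m^2(A_{11}^{-1}De)^T(A_{11}V)\le2m^2\tau\|u\|_A^2 .$$

As $\|z\circ u_F\|_D=\|u\|_\mu$, this proves (4.5).

### 4.4 End of the proof of Theorem 4.1

Let $\tilde\nu_k$ be the $k$-th largest eigenvalue of $\|\cdot\|_\mu^2$ relative to $\|\cdot\|_A^2$ on the space of harmonic vectors. By (4.4), (4.5) and the Courant–Fischer theorem, $|\sigma_k-\sqrt{\tilde\nu_k}|\le C_1$.

Every $u$ is the $A$-orthogonal sum of a harmonic vector $\tilde u$ and a vector supported on the fine nodes. By (4.6), $\|u\|_\mu\le\|\tilde u\|_\mu+C_2\|u\|_A$. The same theorem then gives

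$$\sqrt{\tilde\nu_k}\le\sqrt{\nu_k}\le\sqrt{\tilde\nu_k}+C_2,$$

and the first part of (4.1) follows.

For completeness we prove Maz'ya's inequality, by the classical argument with equilibrium potentials (cf. [8]). Inserting the minimizer that defines $\operatorname{cap}K$ in the Rayleigh quotient gives $\chi\le\nu_1$.

For the converse it suffices to consider $u\ge0$, because passing to $|u|$ does not increase $\|u\|_A$. Let $K_t$ be the set of fine nodes where $u_i\ge t$, and $\pi_t$ the minimizer that defines its capacity. By the maximum principle, $A\pi_t$ is nonnegative and supported on $K_t$, and its entries sum to $\operatorname{cap}K_t$. Hence

$$u^TA\pi_t\ge t\operatorname{cap}K_t,\qquad\pi_s^TA\pi_t=\operatorname{cap}K_t\quad(s\le t).$$

With $J=\int_0^\infty t\operatorname{cap}K_t\,dt$ and $\psi=\int_0^\infty\pi_t\,dt$, we find $\|\psi\|_A^2=2J$ and $J\le u^TA\psi\le\|u\|_A\sqrt{2J}$. Thus $J\le2\|u\|_A^2$, and

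$$\|u\|_\mu^2=\int_0^\infty2t\sum_{i\in K_t}\mu_i\,dt\le2\chi J\le4\chi\|u\|_A^2 .$$

Finally, $Q$ is spectrally equivalent to $P$. This follows from (1.2) and, in case (c), from $\frac12A_{11}\preceq D\preceq\tau A_{11}$. The numbers $\theta_k$ of Corollary 3.3 therefore satisfy $1+\theta_k\asymp1+\sigma_k^2\asymp1+\nu_k$, and (3.4) gives (4.2). ∎

## 5 A model example

Let $A$ be the five point Dirichlet Laplacian on the unit square, with entries $4$ and $-1$, where $h^{-1}\ge16$ is an even integer. The coarse nodes are those with two even indices, and $S$ is the five point matrix of the coarse grid. One may take $\eta=1$ and $\zeta=2$ [13, Section 5].

Number the fine nodes in any order, and write $A_{11}=4I-U-U^T$ with $U\ge0$ strictly upper triangular. The relaxed factorization without fill-in is

$$P=(\Lambda-U^T)\Lambda^{-1}(\Lambda-U),\qquad\Lambda=\operatorname{diag}(q_i).$$

Let $N$ be the offdiagonal part of $U^T\Lambda^{-1}U$, and let $f=Ne$. Given parameters $\omega_i\in[0,1]$, the pivots are determined recursively by

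$$P=A_{11}+N-\operatorname{diag}(\omega_if_i).$$

The choice $\omega_i\equiv0$ gives ILU and $\omega_i\equiv1$ gives MILU. The row-sum defect $r=(P-A_{11})e$ has entries $r_i=(1-\omega_i)f_i\ge0$. Hence (1.3) fails whenever $r\neq0$.

**Theorem 5.1** *For this example, the following estimates hold in every ordering, with absolute constants.*

*(i) If $\omega_i=\omega\in[0,1]$ for all $i$, then for $k\le n_2$*

$$\lambda_k^+\asymp\frac1{\lambda_k^-}\asymp1+\frac{(1-\omega)^2}{kh^2},\qquad\kappa\asymp\Big(1+\frac{1-\omega}h\Big)^4 .$$

*(ii) If $\omega_i=0$ on the grid columns $j,\dots,j+3$, where $1\le j\le h^{-1}/2$, and $\omega_i=1$ elsewhere, then $\kappa\asymp j^2$.*

**Proof** Call a fine node a *centre* if both its indices are odd, and an *edge node* otherwise. In the graph of $A_{11}$, an edge node has two neighbours, both centres. A centre has at most four, all edge nodes.

Let $l_i$ be the number of neighbours of $i$ that come later in the ordering. As long as the earlier pivots are positive, $4\ge q_i\ge4-\sum_{i'}l_{i'}/q_{i'}$, where $i'$ runs over the earlier neighbours. By induction, $q_i\ge2+l_i\ge2l_i$ at edge nodes and $q_i\ge2+l_i/2\ge l_i$ at centres. Thus $2\le q_i\le4$ and $f_i\le3$, and $P$ belongs to class (a).

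Let $x$ equal $1$ at edge nodes and $\frac43$ at centres. Since $N$ couples only nodes of the same kind, $Px\ge A_{11}x\ge\frac43e$. Hence $\|P^{-1}\|_\infty\le1$ and $\|A_{11}^{-1}\|_\infty\le1$. As $\|A_{11}\|_\infty\le8$ and $\|P\|_\infty\le14$, we may take $\beta=\frac18$ and $\delta=14$. From $z=P^{-1}r$ and $(P^{-1})_{ii}\ge1/p_{ii}\ge\frac14$, we get

$$\tfrac14r_i^2\le\mu_i\le r_i\|r\|_\infty .\tag{5.1}$$

Call a *patch* an array of adjacent centres with two columns and three rows, together with the seven edge nodes between them. A patch has 13 nodes and 14 links, so one of its nodes has two later neighbours within it. Every patch therefore contains a node with $f_i\ge\frac14$.

In case (i), (5.1) gives $\|u\|_\mu^2\le9(1-\omega)^2u^Tu$. Conversely, every grid node is joined by a path of bounded length to a node with $\mu_i\ge(1-\omega)^2/64$. Summing along these paths yields

$$(1-\omega)^2u^Tu\le C\big(\|u\|_\mu^2+\|u\|_A^2\big)$$

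with an absolute constant $C$. The $k$-th smallest eigenvalue of $A$ is of exact order $kh^2$. Hence $1+\nu_k\asymp1+(1-\omega)^2/(kh^2)$, and (4.2) applies.

In case (ii), $\mu_i\le9$ on the four columns and $\mu_i=0$ elsewhere. By the Cauchy–Schwarz inequality along grid rows, the sum of $u_i^2$ over column $j'$ is at most $j'\|u\|_A^2$. Hence $\chi\le\nu_1\le36(j+3)$.

For the reverse bound, let $K$ consist of the fine nodes of these columns whose ordinate lies in $[\frac14,\frac34]$. It contains at least a fixed multiple of $h^{-1}$ disjoint patches, so its mass is at least a fixed multiple of $h^{-1}$. Consider the product of two piecewise linear functions of the coordinates that vanish at $0$ and $1$ and equal one on $[jh,(j+3)h]$ and on $[\frac14,\frac34]$, respectively. Its energy shows that $\operatorname{cap}K\le C/(jh)$. Thus $\chi\asymp j$, and (4.2) applies again. ∎

By (i), the relaxed factorization gives a bounded condition number exactly when $1-\omega=\mathcal O(h)$. For ILU the order is exactly $h^{-4}$, and no reordering changes it. By (ii), dropping the compensation is harmless next to the Dirichlet boundary, whereas doing so on a strip of the same width in the middle of the domain gives $\kappa\asymp h^{-2}$. The position of the row-sum defect thus matters as well as its size, and this is what the capacity measures.

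We close with a heuristic comparison, on which none of the above depends. For ILU in the natural ordering, neglecting boundary effects gives $r_i\approx0.289$ at edge nodes, $r_i=0$ at centres, $z\approx0.126\,e$ and $Pe\approx1.144\,A_{11}e$. Since half of the nodes are edge nodes, this suggests $\nu_1\approx9.24\cdot10^{-4}h^{-2}$. The ratio $t_+/t_-$ at $(p,s,g)=(1.144,\,1,\,\nu_1)$ is then close to the condition numbers computed by Notay:

| $h^{-1}$ | 32 | 64 | 128 |
|---|---|---|---|
| $t_+/t_-$ | 6.2 | 28.7 | 259 |
| $\kappa$ in [13, Table 1] | 6.0 | 28.3 | 258 |
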